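# Consistency and Tracking in Fictitious Play with Recency-Biased Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampled fictitious play best-responds to a random subset of the past rounds. Li and Tewari proved that it is Hannan consistent when each round is kept with probability 1/2. They left open what tracking guarantees can be obtained by favouring recent rounds. We answer this question. A recency bias preserves Hannan consistency if and only if its profile is a *p*-function in Kingman's theory of regenerative phenomena, and every other profile fails already in matching pennies. Against comparators with $S\ge3$ constant pieces, the best regret of any payoff-independent sampling scheme has order $S^{1/3}T^{2/3}$, and exponential forgetting attains it. The rate $\sqrt{ST}$ is recovered, up to logarithms, when the sampling may depend on the player's own payoffs.

## 1 Introduction

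Sampled fictitious play (SFP) is a randomized form of fictitious play, studied by Kaniovski and Young (1995), Lambert et al. (2005) and Gilliland and Jung (2006). It is related to following the perturbed leader (Hannan, 1957), but its perturbation comes entirely from discarding past rounds. Each round therefore needs only one best response to moves that the opponent has actually played.

Li and Tewari (2018) analysed SFP when all past rounds have the same chance of being kept. Such a player is slow to react when the best action changes. Their paper closes by proposing to bias the sampling toward recent rounds and to study the tracking regret. Two questions arise: which biases keep the regret sublinear, and how well can the best one track? We obtain the following results.

- We characterize the recency profiles for which SFP is Hannan consistent (Theorem 1). The same characterization holds for exponential weights (Corollary 1).
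- We show that exponential forgetting has tracking regret $O((dS\log T)^{1/3}T^{2/3})$ in games of dimension $d$. In a fixed game the regret is $O(S^{1/3}T^{2/3})$ (Theorem 2).
- We prove a lower bound of order $\min\{T,(dS)^{1/3}T^{2/3}\}$ for all payoff-independent schemes, with arbitrary correlations inside each sample (Theorem 3).
- We give a payoff-dependent scheme with regret $\tilde O(\sqrt{dST})$ (Proposition 1).

All proofs are in the appendix.

## 2 Sampled fictitious play with survival probabilities

The player has a set $\mathcal A\subset\mathbb R^d$ of $N$ actions that spans $\mathbb R^d$. In round $t$, the player picks $w_t\in\mathcal A$ and the opponent simultaneously picks $g_t$ from a given subset of $\mathbb R^d$. The payoff is $\langle w_t,g_t\rangle$, and all possible payoffs lie in $[0,1]$. A finite game whose payoff matrix has rank $d$ has this form.

A *sampling scheme* draws a set $A_t\subset\{1,\dots,t-1\}$, with indicators $\delta_{t,s}$. SFP plays

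$$w_t\in\arg\max_{w\in\mathcal A}\langle w,Y_t\rangle,\qquad Y_t=\sum_{s<t}\delta_{t,s}\,g_s,$$

and breaks ties uniformly at random. The scheme is *blind* if the sets $A_t$ are drawn independently, from laws that do not depend on the play.

**Regret.** For $1\le S\le T$, let

$$R_T(S)=\sup_{g_1,\dots,g_T}\ \max_{w_1^*,\dots,w_T^*}\ \sum_{t=1}^T\langle w_t^*-\mathbb Ew_t,\,g_t\rangle,$$

where the maximum is over action sequences with at most $S$ constant pieces. A procedure is *Hannan consistent* if, against every adaptive opponent,

$$\limsup_{T\to\infty}\frac1T\max_{w}\sum_{t\le T}\langle w-w_t,g_t\rangle\le0\quad\text{almost surely.}$$

For a blind scheme, the conditional mean $\pi_t$ of $w_t$ is a function of $g_1,\dots,g_{t-1}$ alone. By Azuma's inequality, $\sum_{t\le T}\langle\pi_t-w_t,g_t\rangle=o(T)$ almost surely. Hence $R_T(1)=o(T)$ implies Hannan consistency.

**Profiles and clocks.** A *profile* is a nonincreasing, right-continuous function $u:[0,\infty)\to[0,1]$ with $u(0)=1$. A *clock* is a sequence $\tau_t=h_1+\dots+h_t$ with $h_1\ge h_2\ge\dots>0$. Given $p\in(0,1)$, they define the blind scheme with independent indicators

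$$\mathbb P(\delta_{t,s}=1)=p\,u_{t,s},\qquad u_{t,s}=u(\tau_t-\tau_s).\tag{1}$$

The clock $h_t=1/W$ gives a memory of order $W$ rounds, and $h_t=t^{-\beta}$ gives a memory of order $t^\beta$. Li and Tewari's scheme is $u\equiv1$, $p=1/2$.

**Matching games.** In the game $\mathrm{MP}_n$, the player picks $\sigma\in\{\pm1\}^n$ and the opponent picks $(i,z)\in\{1,\dots,n\}\times\{\pm1\}$. The payoff is $(1+z\sigma_i)/2$. This game has dimension $n+1$, and $\mathrm{MP}_1$ is matching pennies.

## 3 Effect of recency bias on consistency

We call $u$ a *renewal profile* if some $\{0,1\}$-valued process $(Z_x)_{x>0}$ satisfies

$$\mathbb P(Z_{x_1}=\dots=Z_{x_k}=1)=\prod_{i=1}^k u(x_i-x_{i-1})\qquad\text{for all }0=x_0<x_1<\dots<x_k.\tag{2}$$

These are the nonincreasing standard *p*-functions of Kingman (1972). An equivalent condition is that the reciprocal of the Laplace transform of $u$ is a Bernstein function.

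**Theorem 1 (Consistent profiles).** *Let $p\in(0,1)$, $\beta\in(0,1]$ and $h_t=t^{-\beta}$. Let $u$ be a profile, assumed integrable if $\beta<1$. For SFP with the scheme (1), the following are equivalent:*

1. *SFP is Hannan consistent in matching pennies.*
2. *$u$ is a renewal profile.*
3. *SFP is Hannan consistent in every game.*

*If these hold and $\beta<1$, then $R_T(S_T)=o(T)$ in every game whenever $S_T=o(T^{1-\beta})$.*

Log-convex profiles are renewal profiles (Kendall, 1968). In the other direction, (2) implies

$$u(x+x')\ge u(x)\,u(x').\tag{3}$$

So a renewal profile is positive and decays at most exponentially. It cannot have $u'(0)=0$ unless it is constant. These facts decide the usual choices, under the hypotheses of Theorem 1:

| Profile | $u(x)$ | Consistent |
|---|---|---|
| Exponential | $e^{-x}$ | yes |
| Power law | $(1+x)^{-\alpha}$ | yes |
| Weibull | $\exp(-x^\alpha)$ | if and only if $\alpha\le1$ |
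| Sliding window | $\mathbf 1\{x<1\}$ | no |
| Linear decay | $(1-x)_+$ | no |
| Delayed exponential | $2e^{-x}-e^{-2x}$ | no |

**Why renewal profiles appear.** Let $y_t=p\sum_{s\le t}u_{t,s}g_s$ be the mean score. For a renewal profile, $pg_t$ equals $y_t$ minus an average of earlier scores, and each earlier score receives total weight at most one over time. This is what a be-the-leader argument requires. For any other profile, the opponent can arrange that an action leads during a set of rounds in which it loses on balance.

The mechanism also applies to deterministic weighting.

**Corollary 1 (Exponential weights).** *Let $\beta$, the clock and $u$ be as in Theorem 1. Suppose that the player picks $w$ with probability proportional to $\exp\big(t^{-\beta/2}\sum_{s<t}u_{t-1,s}\langle w,g_s\rangle\big)$. Then all conclusions of Theorem 1 hold for this player.*

## 4 Effect of recency bias on tracking

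### 4.1 Exponential forgetting is optimal among blind schemes

Write $\Gamma_T=\min\{\sqrt{d\log(eT)},\,N^2\}$. Since $d\le N$, we have $\Gamma_T\ge\sqrt d$.

**Theorem 2 (Upper bound).** *Let $u(x)=e^{-x}$ and $h_t=1/W$ for an integer $W\ge1$. There is a constant $C$, depending only on $p$, such that*

$$R_T(S)\le C\Big(SW+\frac{\Gamma_T\,T}{\sqrt W}\Big).$$

*For $W=\lceil(\Gamma_TT/S)^{2/3}\rceil$, this is at most $3C(\Gamma_T^2S)^{1/3}T^{2/3}$.*

The next theorem applies to every blind scheme, including schemes tuned to $S$, $T$ and the game.

**Theorem 3 (Lower bound).** *Consider any blind scheme in $\mathrm{MP}_n$. For an integer $W\ge1$, let $q_W=\frac1T\sum_{t\le T}\mathbb P(|A_t|>4W)$. For a universal $c>0$ and all $3\le S\le T$,*

$$R_T(1)\ge c\,(1-q_W)\,T\min\{1,\sqrt{n/W}\},\qquad R_T(S)\ge c\,q_W\min\{T,SW\}.$$

*Consequently $R_T(S)\ge c'\min\{T,(nS)^{1/3}T^{2/3}\}$ for a universal $c'>0$.*

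In matching pennies, the optimal blind rate is therefore exactly $\Theta(S^{1/3}T^{2/3})$. Over games of dimension $d\ge2$, the two bounds agree up to a factor $(\log T)^{1/3}$. Taking $W$ to be a small multiple of $T$ also shows that a blind scheme with $R_T(1)=O(\sqrt T)$ in matching pennies has $R_T(3)=\Omega(T)$.

### 4.2 Payoff-dependent sampling

**Proposition 1.** *Given $S$ and $T$, there is a sampling scheme that observes only the player's realized payoffs and satisfies*

$$R_T(S)\le C\big(\Gamma_T+\log^{3/2}(eT)\big)\sqrt{ST}.$$

*In $\mathrm{MP}_n$, every learning procedure has $R_T(S)\ge c\min\{T,\sqrt{nST}\}$. The constants are universal.*

This scheme still computes one best response per round. The exponent $2/3$ is thus the cost of choosing the sample without looking at the payoffs.

## 5 Related work

The closest work is Li and Tewari (2018), who prove $R_T(1)=O(N^2\sqrt{T\log\log T})$ for uniform sampling. The $N^2$ branch of our Lemma A4 adapts their Littlewood–Offord argument. Van Erven et al. (2014) drop the losses of different actions independently. Tracking regret goes back to Herbster and Warmuth (1998).

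Two special profiles have been analysed for other learning rules. Fudenberg and Levine (2014) prove approximate consistency of smooth fictitious play with geometric weights. Schneider and Vodrahalli (2024) show that mean-based algorithms run on a sliding window have linear regret. We know of no earlier characterization of the consistent profiles.

Several of our tools are classical. The inequality behind Lemma A2 is of the type used for stability multipliers in control (Zames and Falb, 1968; Willems and Brockett, 1968). Deducing a positive resolvent from a maximum principle is standard in potential theory, and the resulting kernels are the completely positive kernels of Clément and Nohel (1981). Entropy increments are used to control shifts of a random walk by Kaimanovich and Vershik (1983). Noise added only in the analysis appears in Neu et al. (2021). Proposition 1 combines dyadic intervals (Daniely et al., 2015) with a bandit choice of window length (Cheung et al., 2019).

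## 6 Limitations and extensions

Theorem 1 excludes non-integrable profiles when $\beta<1$, because noise from the distant past can then dominate the recent signal. The optimal rates use knowledge of $S$ and $T$, and Proposition 1 concerns payoff sequences fixed in advance. The game in Theorem 3 has $2^n$ actions. It determines the dependence on the dimension up to a logarithmic factor, but leaves open the best dependence on $N$.

# Appendix

## A0 An overview of the tools

Write $\Phi(y)=\max_{w\in\mathcal A}\langle w,y\rangle$ and $\|y\|=\max_{w\in\mathcal A}|\langle w,y\rangle|$. Then $\Phi$ is 1-Lipschitz in this norm, and $\|g_t\|\le1$.

### A0.1 Known results

**(F1)** A *Bernstein function* has the form $b\theta+\int_{(0,\infty]}(1-e^{-\theta x})\,\mu(dx)$ for $\theta>0$. Here $b\ge0$, and $\mu$ is a measure with $\int\min(1,x)\,\mu(dx)<\infty$. The number $b$ is the slope at infinity. Finite pointwise limits of Bernstein functions are Bernstein functions (Schilling et al., 2012, Chapter 3).

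**(F2)** Functions that satisfy (2) and tend to 1 at the origin are continuous. Their Laplace transforms are exactly the reciprocals of the Bernstein functions with $b=1$ (Kingman, 1972).

**(F3)** For independent centred variables $\zeta_s$,
$$\mathbb E\Big\|\sum_s\zeta_sg_s\Big\|\le\Big(d\sum_s\operatorname{Var}\zeta_s\Big)^{1/2}.$$
Indeed, John's theorem gives a Euclidean norm with $\|y\|\le|y|\le\sqrt d\,\|y\|$, and variances add in that norm.

**(F4)** Let $\omega_1,\dots,\omega_k$ be independent fair bits, and let $|\alpha_s|\ge\alpha>0$. Then $\sum_s\omega_s\alpha_s$ lies in a given half-open interval of length $\alpha$ with probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le(k+1)^{-1/2}$ (Erdős, 1945).

**(F5)** Consider a fixed table of rewards in $[0,1]$ with $k$ arms and $T$ rounds. The bandit algorithm Exp3.S, tuned to $H$ and $T$, has expected regret $O(\sqrt{kHT\log(ekT)})$ against every arm sequence with at most $H$ pieces (Auer et al., 2002, Section 8).

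### A0.2 Renewal profiles on a clock

In this subsection and in Section A1, $u$ is a renewal profile and the clock is arbitrary. Let $U=(u_{t,s})_{1\le s\le t}$, a lower triangular matrix.

**Lemma A1 (First passage).** *We have $U^{-1}=\mathrm{Id}-f$, where $f$ is strictly lower triangular and nonnegative, with all row and column sums at most one.*

*Proof.* Let $x<x'$, and let $E$ be an event determined by $Z$ at finitely many times before $x$. By (2) and inclusion–exclusion,
$$\mathbb P(E,Z_x=Z_{x'}=1)=\mathbb P(E,Z_x=1)\,u(x'-x).$$
For $r<t$, define
$$f_{t,r}=\mathbb P\big(Z_{\tau_t-\tau_r}=1,\ Z_{\tau_t-\tau_q}=0\text{ for all }r<q<t\big),$$
$$f'_{t,r}=\mathbb P\big(Z_{\tau_t-\tau_r}=1,\ Z_{\tau_q-\tau_r}=0\text{ for all }r<q<t\big).$$
The events in a row of $f$ are disjoint, and so are those in a column of $f'$. Splitting according to the first listed time at which $Z=1$ gives, for $s<t$,
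$$u_{t,s}=\sum_{r=s}^{t-1}f_{t,r}u_{r,s}=\sum_{q=s+1}^tu_{t,q}f'_{q,s}.$$
Thus $(\mathrm{Id}-f)U=U(\mathrm{Id}-f')=\mathrm{Id}$, and so $f=f'$. ∎

Set $f_{t,0}=1-\sum_{r\ge1}f_{t,r}$, and $e_{t,s}=\sum_{r=0}^{s-1}f_{t,r}$ for $1\le s\le t$. The entries of $(\mathrm{Id}-f)\mathbf 1_{[s,\infty)}$ are $e_{t,s}$ for $t\ge s$ and zero before. Applying $U$ gives $\sum_{t=s}^{s+k}u_{s+k,t}\,e_{t,s}=1$. Since $e_{s,s}=1$ and $u$ is nonincreasing,

$$\sum_{t=s+1}^{s+k}e_{t,s}\le\frac1{u_{s+k,s}}-1.\tag{A1}$$

For $s<t$, let $\Delta_{t,s}=u_{t-1,s}-u_{t,s}$. Then

$$0\le\Delta_{t,s}\le1-u(h_t),\qquad\sum_{s<t}\Delta_{t,s}\le1.\tag{A2}$$

The first claim follows from monotonicity and (3). For the second, $h_t\le h_s$ gives $u_{t,s}\ge u_{t-1,s-1}$ (with $\tau_0=0$), and the resulting bound telescopes.

Finally, define
$$K_t=\sum_{s=1}^tu_{t,s},\qquad y_t=p\sum_{s=1}^tu_{t,s}g_s,\qquad y_0=0.$$
By (A2), $K_t$ is nondecreasing. By (A2) and Lemma A1,

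$$y_t-y_{t-1}=pg_t-p\sum_{s<t}\Delta_{t,s}g_s,\qquad\|y_t-y_{t-1}\|\le1,\qquad pg_t=y_t-\sum_{r=0}^{t-1}f_{t,r}y_r.\tag{A3}$$

## A1 The regret on an interval

Fix a payoff sequence. The first lemma is deterministic, and also holds for $p=1$.

**Lemma A2 (Interval bound).** *Let $\pi_t\in\operatorname{conv}\mathcal A$. Suppose that there are nondecreasing positive integers $m_t$ and real numbers $F_t,\varepsilon_t$, with $F_0=0$, such that for all $t\ge1$:*

- **(P1)** $\Phi(y_{t-1})-\langle\pi_t,y_{t-1}\rangle\le2m_t$;
- **(P2)** $|F_t-\Phi(y_t)|\le m_t$;
- **(P3)** $F_t-F_{t-1}\le\langle\pi_t,y_t-y_{t-1}\rangle+\varepsilon_t$.

*Then, for every interval $I=\{a+1,\dots,b\}$ and every $w\in\mathcal A$,*

$$p\sum_{t\in I}\langle w-\pi_t,g_t\rangle\le B_I+2m_b+\sum_{t\in I}(\varepsilon_t+2J_t),$$

*where*

$$B_I=\sum_{t\in I}\sum_{r=1}^af_{t,r}K_r,\qquad J_t=\sum_{r=0}^{t-1}f_{t,r}\min\{m_t,\,t-1-r\}.$$

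*Proof.* By (A3),
$$p\langle\pi_t,g_t\rangle=\langle\pi_t,y_t-y_{t-1}\rangle+\sum_{r=0}^{t-1}f_{t,r}\langle\pi_t,y_{t-1}-y_r\rangle.$$
By (P2) and (P3), the first terms sum over $I$ to at least $\Phi(y_b)-\Phi(y_a)-2m_b-\sum_{t\in I}\varepsilon_t$. The other terms satisfy
$$\langle\pi_t,y_{t-1}-y_r\rangle\ge\Phi(y_{t-1})-\Phi(y_r)-2\min\{m_t,\,t-1-r\}.$$
The bound with $m_t$ uses (P1) and $\langle\pi_t,y_r\rangle\le\Phi(y_r)$. The other uses $\|y_{t-1}-y_r\|\le t-1-r$.

Put $D_r=\Phi(y_r)-\langle w,y_r\rangle$, so that $D_0=0$ and $0\le D_r\le K_r$. Add the bounds above and subtract $p\langle w,g_t\rangle$, again using (A3). This gives
$$p\sum_{t\in I}\langle\pi_t-w,g_t\rangle\ge\sum_{t\in I}\Big(D_t-\sum_{r=1}^{t-1}f_{t,r}D_r\Big)-2m_b-\sum_{t\in I}(\varepsilon_t+2J_t).$$
The column sums of $f$ are at most one, so each $D_r$ with $r\in I$ has a nonnegative coefficient. The terms with $r\le a$ contribute at least $-B_I$. ∎

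For SFP, let $\pi_t=\mathbb Ew_t$ and
$$\kappa_t=\mathbb E\big[\Phi(Y_t+g_t)-\Phi(Y_t)-\langle w_t,g_t\rangle\big]\in[0,1].$$

**Lemma A3 (Cost of forgetting).** *SFP with the scheme (1) satisfies (P1)–(P3) with*
$$m_t=1+\lceil\sqrt{dK_t}\rceil,\qquad\varepsilon_t=\kappa_t+\sqrt{\frac{d\,(1-u(h_t))}{1-p}}.$$

*Proof.* By (F3) and (A2), $\mathbb E\|Y_t-y_{t-1}\|\le m_t$. Since $w_t$ is a best response to $Y_t$, we have $\Phi(y_{t-1})-\langle w_t,y_{t-1}\rangle\le2\|Y_t-y_{t-1}\|$. This proves (P1).

Let $F_t=\mathbb E\,\Phi(Y_t+\delta_{t,t}g_t)$, where $\delta_{t,t}$ is an independent Bernoulli variable with mean $p$. Then (F3) gives (P2). By the definition of $\kappa_t$,

$$F_t=\mathbb E\Phi(Y_t)+p\langle\pi_t,g_t\rangle+p\kappa_t.\tag{A4}$$

To compare with $F_{t-1}$, we restore some discarded rounds. For $s<t$, set $\delta'_s=1$ if $\delta_{t,s}=1$. Otherwise set $\delta'_s=1$ independently with probability $p\Delta_{t,s}/(1-pu_{t,s})$. The $\delta'_s$ are independent with means $pu_{t-1,s}$. Hence
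$$F_{t-1}\ge\mathbb E\Big\langle w_t,\sum_{s<t}\delta'_sg_s\Big\rangle=\mathbb E\Phi(Y_t)+\mathbb E\Big\langle w_t,\sum_{s<t}p\Delta_{t,s}\frac{1-\delta_{t,s}}{1-pu_{t,s}}\,g_s\Big\rangle.$$
The coefficients in the last sum are independent, with means $p\Delta_{t,s}$ and variances at most $\Delta_{t,s}^2/(1-p)$. By (A2), $\sum_s\Delta_{t,s}^2\le1-u(h_t)$. So (F3) gives
$$F_{t-1}\ge\mathbb E\Phi(Y_t)+\Big\langle\pi_t,\,p\sum_{s<t}\Delta_{t,s}g_s\Big\rangle-\sqrt{\frac{d\,(1-u(h_t))}{1-p}}.$$
Subtracting this from (A4) and using (A3) proves (P3). ∎

**Lemma A4 (Stability).** *Let $Q$ be a block of $\ell$ consecutive rounds with $u_{t,s}\ge1/e$ for all $s<t$ in $Q$. Then $\sum_{t\in Q}\kappa_t\le C\,\Gamma_\ell\sqrt\ell$, where $C$ depends only on $p$.*

*Proof.* Let $\vartheta=\min\{p/e,1-p\}$. For $s\in Q$, take independent selectors $\iota_s\sim\mathrm{Ber}(\vartheta)$ and fair bits $\omega_s$. For $s<t$ in $Q$, realize $\delta_{t,s}$ as $\omega_s$ when $\iota_s=1$. Otherwise draw it independently with mean $(pu_{t,s}-\vartheta/2)/(1-\vartheta)\in[0,1]$. This preserves the law of each $Y_t$.

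Put $X_t=\sum_{s\in Q,\,s\le t}\iota_s\omega_sg_s$. Given $\iota$, the vector $Y_t$ is the sum of $X_{t-1}$ and an independent vector.

*The bound in terms of $d$.* The function $\psi(y)=\Phi(y)-\Phi(y-g_t)$ is 2-Lipschitz and takes values in $[0,1]$. Also $\psi(Y_t)\le\langle w_t,g_t\rangle$, so
$$\kappa_t\le\mathbb E[\psi(Y_t+g_t)-\psi(Y_t)].$$
Let $\xi$ be independent and uniform on $\{\|y\|\le1/\ell\}$. Let $v_t$ be the total variation distance, given $\iota$, between the laws of $X_{t-1}+\xi$ and $X_{t-1}+\xi+g_t$. Adding $\xi$ to both arguments of $\psi$ yields $\kappa_t\le4/\ell+\mathbb Ev_t$.

Let $H_t$ be the differential entropy of $X_t+\xi$ for the given value of $\iota$. If $\iota_t=0$, then $H_t=H_{t-1}$. If $\iota_t=1$, the law of $X_t+\xi$ is the equal mixture of the two laws above, and both have entropy $H_{t-1}$. Then $H_t-H_{t-1}$ is their average Kullback–Leibler divergence from the mixture. By Pinsker's inequality, it is at least $v_t^2/2$.

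The process $X_t+\xi$ starts uniform on a ball of radius $1/\ell$ and stays in a ball of radius $\ell+1/\ell$. Therefore
$$\sum_{t\in Q}\iota_tv_t^2\le2d\log(1+\ell^2).$$
Since $\iota_t$ is independent of $v_t$, the Cauchy–Schwarz inequality gives
$$\sum_{t\in Q}\kappa_t\le4+\sqrt{2d\ell\log(1+\ell^2)/\vartheta}.$$

*The bound in terms of $N$.* Suppose that $w_t=w$ and that $w'$ is a best response to $Y_t+g_t$. Put $\alpha_t=\langle w'-w,g_t\rangle$. The integrand of $\kappa_t$ equals $\langle w'-w,Y_t\rangle+\alpha_t\ge0$, and its first term is nonpositive. Hence
$$\kappa_t\le\sum_{w\ne w'}|\alpha_t|\,\mathbb P\big(|\langle w'-w,Y_t\rangle|\le|\alpha_t|\big).$$
Fix the pair $(w,w')$, and sort the rounds of $Q$ into classes $2^{-j-1}<|\alpha_t|\le2^{-j}$, for $j\ge0$. The $i$-th round of a class is preceded by $k\sim\mathrm{Bin}(i-1,\vartheta)$ selected rounds of that class. Condition on everything except their fair bits. By (F4), the probability above is at most
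$$5\,\mathbb E(k+1)^{-1/2}\le5(i\vartheta)^{-1/2}.$$
Summing over $i$, $j$ and the pairs gives at most $20N^2\sqrt{\ell/\vartheta}$. ∎

## A2 Proofs

### A2.1 Proof of Theorem 1

We always have $K_t\le t$. Since $\tau_t-\tau_s\ge(t-s)h_t$, we also have $K_t\le1+t^\beta\int_0^\infty u$. Thus $K_t=O(t^\beta)$ under the hypotheses. The implication 3 ⇒ 1 is immediate.

**Step 1: 2 ⇒ 3.** Apply Lemmas A2 and A3 with $I=\{1,\dots,T\}$. Then $B_I=0$ and $m_t=O(t^{\beta/2})$. We show that the remaining terms are $o(T)$, uniformly over payoff sequences.

For fixed $\ell$, every sufficiently late block of length $\ell$ satisfies the hypothesis of Lemma A4. Hence $\sum_{t\le T}\kappa_t\le CN^2T/\sqrt\ell+O_\ell(1)$. Since $\ell$ is arbitrary and $u(h_t)\to1$, we get $\sum_{t\le T}\varepsilon_t=o(T)$.

Next,
$$J_t=\sum_{s=\max(1,\,t-m_t)}^{t-1}e_{t,s}.$$
The condition $t-s\le m_t=O(t^{\beta/2})$ forces $t\le s+k_s$, for some integers $k_s=O(s^{\beta/2})$. Exchanging sums and using (A1),
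$$\sum_{t\le T}J_t\le\sum_{s\le T}\Big(\frac1{u(k_ss^{-\beta})}-1\Big)=o(T),$$
because $k_ss^{-\beta}\to0$. Thus $R_T(1)=o(T)$, which implies statement 3.

**Step 2: tracking when $\beta<1$.** We sum Lemma A2 over the pieces of the comparator. By Step 1 and $S_Tm_T=o(T)$, only the terms $B_I$ remain to be bounded.

Let $I=\{a+1,\dots,b\}$ with $a\ge1$. For $t\in I$, put $c_t=1-\sum_{q=t+1}^bf_{q,t}\ge0$. Consider the identity $\mathbf 1_I^\top(\mathrm{Id}-f)U=\mathbf 1_I^\top$. Its entry at $s\in I$, and the sum of its entries at $s\le a$, give respectively
$$\sum_{t=s}^bc_tu_{t,s}=1,\qquad B_I=\sum_{t\in I}c_t\sum_{s=1}^au_{t,s}.$$
Let $\bar u(x)=u(x)+\int_x^\infty u$, which decreases to zero. Since $\tau_a-\tau_s\ge(a-s)h_a$, we have $\sum_{s\le a}u_{t,s}\le T^\beta\bar u(\tau_t-\tau_a)$.

Group the rounds of $I$ by the value of $\lfloor\tau_t-\tau_a\rfloor$. The first identity, applied to the first round $s$ of a group, shows that the $c_t$ in that group sum to at most $1/u(1)$. So for every $\epsilon>0$ there is a constant $C_\epsilon$ with
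$$B_I\le\frac{T^\beta}{u(1)}\sum_{j=0}^{\lfloor\tau_b-\tau_a\rfloor}\bar u(j)\le T^\beta\big(C_\epsilon+\epsilon(\tau_b-\tau_a)\big).$$
As $\tau_T\le T^{1-\beta}/(1-\beta)$, the sum over all pieces is at most $C_\epsilon S_TT^\beta+\epsilon T/(1-\beta)$. This proves the tracking claim.

**Step 3: consistency implies a maximum principle.** Now let $u$ be any profile allowed by the theorem, and write $(u*\phi)(x)=\int_0^xu(x-x')\phi(x')\,dx'$. We show that statement 1 implies

$$\int_0^L\phi\,\mathbf 1\{u*\phi>0\}\ge0\qquad\text{for all }L>0\text{ and }\phi\in C[0,L].\tag{A5}$$

Suppose that (A5) fails for some $\phi$, and consider $\phi-c$ for constants $c>0$. As $c\downarrow0$, the sets $\{u*(\phi-c)>0\}$ increase to $\{u*\phi>0\}$. The zero sets of $u*(\phi-c)$ in $(0,L]$ are disjoint for distinct $c$, so all but countably many are null. After such a perturbation and a rescaling, we may assume that $|\phi|\le1$, that $y=u*\phi$ is nonzero almost everywhere, and that
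$$\int_0^L\phi\,\mathbf 1\{y>0\}=-3\gamma<0.$$

Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to 0 below $2\eta$ and to 1 above $3\eta$. Define the continuous function
$$G=\phi^+\,(1-\chi(-y))-\phi^-\,\chi(y).$$
By dominated convergence, we can fix $\eta>0$ such that $\int_0^LG\le-2\gamma$.

*The opponent.* Take $P\ge\max\{2L,2\}$, to be fixed below. For $j\ge1$, let $t_j$ be the first round with $\tau_t\ge jP$, and put
$$n_j=1/h_{t_j},\qquad E_j=\{t:\tau_t\in[jP,\,jP+L]\}.$$
We have $\tau_{t_{j+1}}-\tau_{t_j}\le P+1$. Since $h_t$ is nonincreasing and at least $1/t$,

$$t_{j+1}-t_j\le(P+1)\,n_{j+1},\qquad t_{j+1}\le C_P\,t_j.\tag{A6}$$

The opponent plays independent signs $z_t$ with means $\mu_t$. For $t\in E_j$, set $x_t=\tau_t-jP$ and $\mu_t=n_jh_t\phi(x_t)\in[-1,1]$. In all other rounds, set $\mu_t=0$.

*The player's response.* The player follows the sign of $M_t=\sum_{s<t}\delta_{t,s}z_s$. For $t\in E_j$, we have $\operatorname{Var}M_t\le K_t=O(n_j)$ by (A6). Moreover,
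$$\Big|\frac{\mathbb EM_t}{pn_j}-\sum_{s\in E_j,\,s<t}h_s\,u(x_t-x_s)\,\phi(x_s)\Big|\le(L+1)\sum_{k=1}^{j-1}\frac{n_{j-k}}{n_j}\,u(kP-L).$$
If $u$ is integrable, the right side is at most $2(L+1)P^{-1}\int_0^\infty u$. If $\beta=1$, then $n_{j-k}/n_j\le e^{1-kP}$. In either case we can fix $P$ so that the right side is at most $\eta$ for all $j$.

The sum on the left is a Riemann sum with mesh at most $1/n_j$. Since $u$ is monotone and $\phi$ is uniformly continuous, it equals $y(x_t)+o(1)$ as $j\to\infty$, uniformly over $t\in E_j$. Let $\rho_t$ be the probability that the player picks $+1$. Chebyshev's inequality gives, with the same uniformity,
$$\chi(y(x_t))-o(1)\le\rho_t\le1-\chi(-y(x_t))+o(1).$$
Hence $\rho_t\phi(x_t)\le G(x_t)+o(1)$.

*The regret.* The expected regret against the action $-1$ in round $t$ is $-\rho_t\mu_t$. Its sum over $E_j$ is at least
$$n_j\Big(-\int_0^LG-o(1)\Big)\ge\gamma n_j$$
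for large $j$. By (A6), the expected regret at time $T=t_{j+1}-1$ is at least $\gamma t_j/(P+1)-O(1)=\Omega(T)$. The average regret is bounded, so this contradicts Hannan consistency by Fatou's lemma. This proves (A5).

**Step 4: (A5) implies statement 2.** For $\lambda>0$, let $r=-\sum_{k\ge1}(-\lambda u)^{*k}$. The series converges locally uniformly, and
$$r+\lambda u*r=\lambda u.$$
Let $\psi\ge0$ be continuous on $[0,L]$, and put $\phi=\psi-r*\psi$. Then $\phi$ is continuous and $\lambda u*\phi=r*\psi$.

Applying (A5) to $-\phi$ gives
$$\int_0^L(\psi-r*\psi)\,\mathbf 1\{r*\psi<0\}\le0.$$
The integrand is positive wherever $r*\psi<0$, so $r*\psi\ge0$. Since $\psi$ and $L$ are arbitrary, $r\ge0$ almost everywhere.

Applying (A5) to $\phi$ with $\psi\equiv1$ now gives $\int_0^L\big(\int_0^xr\big)\,dx\le L$. Letting $L\to\infty$ yields $\int_0^\infty r\le1$.

Taking Laplace transforms, we obtain for $\theta>0$
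$$\frac{\lambda}{1+\lambda\hat u(\theta)}=\lambda\big(1-\hat r(\theta)\big)=\lambda\Big(1-\int_0^\infty r\Big)+\lambda\int_0^\infty(1-e^{-\theta x})\,r(x)\,dx.$$
The right side is a Bernstein function. Letting $\lambda\to\infty$ and using (F1), so is $1/\hat u$. Its slope at infinity is 1, because $\theta\hat u(\theta)\to u(0+)=1$.

By (F2) and uniqueness of Laplace transforms, $u$ agrees almost everywhere with a continuous function that satisfies (2). Both functions are right-continuous, so they agree everywhere. ∎

### A2.2 Proof of Corollary 1

We may assume $N\ge2$. Take $p=1$ in the definition of $y_t$, and put
$$\lambda_t=t^{-\beta/2},\qquad\Psi_t(y)=\frac1{\lambda_t}\log\Big(\frac1N\sum_we^{\lambda_t\langle w,y\rangle}\Big),\qquad F_t=\Psi_{t+1}(y_t).$$
The standard bounds for the soft maximum give (P1) and (P2) with $m_t=\lceil\lambda_{t+1}^{-1}\log N\rceil=O(t^{\beta/2})$. Jensen's inequality gives $\Psi_{t+1}\le\Psi_t$. Hoeffding's lemma and $\|y_t-y_{t-1}\|\le1$ then give (P3) with $\varepsilon_t=\lambda_t/2$. So Steps 1 and 2 apply.

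In Step 3, the player picks $+1$ with probability $(1+e^{-\lambda_tM'_t})^{-1}$, where $M'_t=\sum_{s<t}u_{t-1,s}z_s$. The variance of $M'_t$ is at most $K_t$. By (A2), its mean is within 1 of $\sum_{s<t}u_{t,s}\mu_s$. Since $\lambda_tn_j\to\infty$ uniformly over $t\in E_j$, the same bounds on $\rho_t$ hold. The rest of the proof is unchanged. ∎

### A2.3 Proof of Theorem 2

If $W<d$ or $W>T$, the claim follows from $R_T(S)\le T$. So assume $d\le W\le T$.

For $t\ge2$, the only nonzero coefficients are $f_{t,t-1}=e^{-1/W}$ and $f_{t,0}=1-e^{-1/W}\le1/W$. Also $K_t\le2W$. With Lemma A3, this gives
$$B_I\le2W,\qquad m_t\le C\sqrt{dW}\le CW,\qquad\varepsilon_t+2J_t\le\kappa_t+C\sqrt{d/W}.$$
Split the rounds into $\lceil T/W\rceil$ blocks of length at most $W$. Lemma A4 applies to each block, so $\sum_{t\le T}\kappa_t\le C\Gamma_TT/\sqrt W$. Summing Lemma A2 over the pieces of the comparator proves the bound. The last claim follows by substitution. ∎

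### A2.4 Proof of Theorem 3

It suffices to bound the expected regret against random payoff sequences.

**Small samples.** Let $\epsilon=\frac15\min\{1,\sqrt{n/W}\}$, and draw $\sigma^*$ uniformly from $\{\pm1\}^n$. In each round, independently, the opponent draws $i$ uniformly and then a sign $z$ with mean $\epsilon\sigma^*_i$. The expected regret against $\sigma^*$ in round $t$ is
$$\frac\epsilon n\sum_{i=1}^n\mathbb P(\sigma_{t,i}\ne\sigma_i^*).$$

Condition on a set $A_t$ with $|A_t|\le4W$, and on all coordinates of $\sigma^*$ except the $i$-th. The two possible laws of the sampled moves have Kullback–Leibler divergence
$$\frac{|A_t|}n\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac{12W\epsilon^2}n\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. So $\sigma_{t,i}\ne\sigma_i^*$ with conditional probability at least $1/4$. Summing over $t$ gives $R_T(1)\ge\epsilon T(1-q_W)/4$.

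**Large samples.** Let $M=\lfloor(S-1)/2\rfloor\ge S/4$ and $L=\max\{16,\lceil T/(MW)\rceil\}$. Cover the first $T$ rounds by $M$ consecutive groups, each made of $L$ cells of $W$ rounds. In each group, independently, choose one cell uniformly and call it a *burst*.

The opponent always picks $i=1$, with $z=+1$ in bursts and $z=-1$ elsewhere. Some comparator with at most $2M+1\le S$ pieces earns 1 in every round.

Round $t$ lies in a burst with probability $1/L$. Condition on this event and on a set $A_t$ with $|A_t|>4W$. The current burst contains fewer than $|A_t|/4$ sampled rounds. The other bursts contain at most $|A_t|/16$ of them in expectation, and hence fewer than $|A_t|/4$ with probability at least $3/4$. In that case the player picks $\sigma_1=-1$ and earns 0. Therefore
$$R_T(S)\ge\frac{3Tq_W}{4L}\ge c\,q_W\min\{T,SW\}.$$

For the last claim, take $W=\lceil n^{1/3}(T/S)^{2/3}\rceil$. Then use $R_T(S)\ge R_T(1)$ and $\max\{q_W,1-q_W\}\ge1/2$. ∎

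### A2.5 Proof of Proposition 1

Let $k=1+\lfloor\log_2T\rfloor$. For $0\le j<k$, split time into consecutive blocks of length $2^j$. Arm $j$ keeps each earlier round of its current block with probability $1/2$ and discards all other rounds. In each round, the scheme selects an arm with Exp3.S and feeds the realized payoff back to it.

On one of its blocks, arm $j$ is the scheme (1) with $u\equiv1$, restarted. There $B_I=J_t=0$ and $\varepsilon_t=\kappa_t$. By Lemmas A2–A4, its expected regret on the block is at most $C\Gamma_T2^{j/2}$.

A comparator piece of length $\ell$ is a disjoint union of such blocks, with at most two of each length. Following the corresponding arms costs at most $C\Gamma_T\sqrt\ell$. Over all pieces, we obtain an arm sequence with at most $2kS$ pieces and expected regret at most $C\Gamma_T\sqrt{ST}$.

For the analysis, draw the samples and tie-breaks of all arms in advance. Exp3.S then faces a fixed reward table. By (F5), it loses at most $C\sqrt{ST\log^3(eT)}$ to this arm sequence, which proves the upper bound.

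For the lower bound, split time into $S$ pieces of length at most $W=\lceil T/S\rceil$. Use the first construction of Section A2.4, with an independent $\sigma^*$ on each piece. At most $W$ past moves carry information about the current $\sigma^*$. The same testing argument shows that every procedure has expected regret at least $\epsilon T/4\ge c\min\{T,\sqrt{nST}\}$. ∎
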